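# On the order of multi-step prediction models under bounded measurement noise

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

For a stable plant with $n$ states and bounded measurement noise, Terzi, Fagiano, Farina and Scattolini [1] learn one predictor of order $o\ge n$ for each horizon $p$. In their example, the estimated optimal error bound keeps falling after $o$ has passed $n$. We ask how large $o$ must be, in the worst case over plants with $n$ states and poles of modulus less than $\rho$.

There is a critical order, equal to $n(1+\rho)/(1-\rho)$. For fixed $\rho<1$, $p$ and $o/n$, the worst-case optimal bound grows exponentially with $n$ below this order and decays exponentially above it. We also prove an upper bound for all values of the four parameters. A lower bound of the same form holds when $o+p$ is a fixed fraction below the critical order and $o$ is not too far above $n^2p$. For the class of all stable plants, the best level attainable with $o/p$ polynomial in $n$ is of order $\sqrt n$ times the noise bound, and a model order proportional to $n^2p$ is necessary and sufficient to reach it.

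## 2 Problem formulation

The plant is a real, strictly proper, discrete-time linear time invariant system with scalar input $u$ and scalar output $z$. The measured signal is $y(k)=z(k)+d(k)$, $k\in\mathbb Z$.

**Assumption 1** (Signals) The admissible disturbances are all the sequences with $|d(k)|\le\bar d$, where $\bar d>0$. The admissible inputs are all the sequences with values in a compact set $\mathbb U\subset\mathbb R$ that has at least two points. □

**Assumption 2** (Plant and model order) The plant has at most $n$ states, its poles have modulus less than $\rho\in(0,1]$, and $o\ge n\ge2$. □

A multi-step model of order $o$ and horizon $p\ge1$ is $\hat z(k+p)=\varphi_p(k)^T\theta_p$, where
$$\varphi_p(k)=[\,y(k),\dots,y(k-o+1),\ u(k-o+1),\dots,u(k+p-1)\,]^T .$$
When the regressor set contains all admissible trajectories and the parameter set is large enough, the optimal error bound of [1] is
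$$\bar\epsilon_p^0=\inf_{\theta_p}\ \sup_{u,d}\ |z(k+p)-\varphi_p(k)^T\theta_p| .$$
By [1, Theorem 1], it is the limit of a Set Membership estimate as the data become dense. We study the *noise gain*
$$\Gamma=\Gamma_\rho(n,o,p)\doteq\sup\ \bar\epsilon_p^0/\bar d ,\tag{1}$$
where the supremum is over the plants in Assumption 2. Thus the parameters $\theta_p$ are fitted to the plant, while the order is chosen beforehand.

Three groups of earlier results bear on (1).

1. Lauricella and Fagiano [2] bound the error by a plant-dependent multiple of $\rho^p$, and their order selection procedure aims at $o\approx n$. Baranowski [3] examines the effect of the window length on minimax state reconstruction for a given plant.
2. Turán's first main theorem [4] gives a bound on $\Gamma$ that is exponential in $n$, recalled in (10) below. For $p=1$ and large $o$, Halász's lemma [4, Lemma 10.8] and the causal filters of [5], [6] lead to output coefficients of Euclidean norm about $n/\sqrt o$, hence to a gain of about $n$.
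3. Zhang [7] proves that a sum of $n$ undamped exponentials with unit norm in $L^2[-1,1]$ is $O(ne^{4n\sqrt t})$ at $1+t$, for $0\le t\le1$. This is optimal up to polynomial factors and the constant in the exponent. Coppersmith and Rivlin [8] find the growth $e^{\Theta(n^2/o)}$ for polynomials of degree $n$ bounded on $o$ equally spaced points.

To our knowledge, the following problem has not been considered.

**Problem 1** Under Assumptions 1–2, find the order from which the optimal model attenuates the noise ($\Gamma<1$), and the size of $\Gamma$ at smaller orders. □

## 3 The noise gain of multi-step prediction models

We proceed in three steps.

1. Express $\Gamma$ by two dual extremal problems.
2. Locate the critical order.
3. Bound $\Gamma$ from both sides below that order.

Assumptions 1–2 hold throughout. The symbols $c,C$ denote positive absolute constants that may change at each occurrence, and a subscript shows dependence on a parameter. We put
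$$\beta\doteq\frac{1-\rho}{1+\rho},\qquad L\doteq o+p-1,\qquad \mathcal L\doteq\{p,\dots,L\}.$$
The set $\mathcal L$ contains the lags between the predicted output and the measured ones.

### 3.1 Optimal error bound and polynomial multiples

For a power series $P$, let $\|P\|_1$ and $\|P\|_2$ be the norms of its coefficient sequence. An *$(o,p)$-annihilator* of a polynomial $a$ is a polynomial multiple of $a$ of the form
$$P(x)=1-\sum_{k\in\mathcal L}\eta_kx^k .\tag{2}$$
Let $V_a$ be the space of sequences on $\mathbb Z$ that satisfy $\sum_ia_if(k-i)=0$ for all $k$. Call $a$ *admissible* if it is real and $a(x)=\prod_{j=1}^n(1-\lambda_jx)$ with $0<|\lambda_j|\le\rho$. Let $\mathcal E(n,\rho)$ be the set of real sequences that belong to $V_a$ for some admissible $a$.

**Lemma 1** With $a$ ranging over the admissible polynomials and $P$ over their $(o,p)$-annihilators,
$$\Gamma=\sup_a\min_P\|P-1\|_1=\sup\{|f(0)|:\ f\in\mathcal E(n,\rho),\ |f(-k)|\le1\ \ \forall k\in\mathcal L\}.\tag{3}$$
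The value of $\Gamma$ is unchanged if arbitrary functions of $\varphi_p(k)$ are allowed as predictors. □

**Proof** See the appendix.

This is the usual duality of optimal recovery. By its last statement, our lower bounds also apply to nonlinear models.

### 3.2 The critical order

**Theorem 1**

1. If $\delta\in(0,1)$ and $n\le(1-\delta)^2\beta o$, then
$$\Gamma\le\left(\frac{2n}{\delta\,(1-e^{-4\delta^{3/2}n})}\right)^{1/2}e^{-\delta^{3/2}\beta L}.$$
2. If $\beta L\le n-5n^{1/3}$, then $\Gamma\ge1$. □

**Proof** See the appendix.

With $\delta=(2\log n/n)^{2/3}<0.82$, claim 1 gives $\Gamma^2\le3n^{-7/3}<1$. Hence, for every $\rho<1$, the least order $o^*$ such that $\Gamma<1$ at all horizons satisfies
$$n-5n^{1/3}\ <\ \frac{1-\rho}{1+\rho}\,o^*\ \le\ n+Cn^{1/3}(\log n)^{2/3}.\tag{4}$$
The critical order $n/\beta$ is the largest group delay of an all-pass filter with $n$ poles of modulus at most $\rho$. The same quantity is known to mark the onset of exponential decay in the Taylor coefficients of the $n$-th power of a Blaschke factor [9].

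### 3.3 The gain below the critical order

Define
$$\nu\doteq1+\frac{n}{1+\beta o},\qquad \Psi\doteq\frac{n^2}{o}+n\log\Big(1+\sqrt{p/o}\Big).$$

**Theorem 2**

1. For all $n,o,p,\rho$,
$$\Gamma\le C\sqrt\nu\,e^{C\Psi}.$$
2. Let $\delta\in(0,1)$ and $A\ge1$. If $\beta L\le(1-\delta)n$ and $o\le n^2p\,\nu^A$, then
$$\Gamma\ge\frac{c_\delta}{A}\sqrt\nu\,e^{c_\delta\Psi}.\qquad\square$$

**Proof** See the appendix.

For $\rho=1$, claim 1 is a sampled counterpart of the exponentially weighted inequalities in [7], [10], from which a prefactor $\sqrt n$ can be extracted under continuous observation. Its proof shares with [7] the classical device of moving the poles inwards. The smaller prefactor $\sqrt\nu$ requires a further construction: we move only the poles that crowd together, and place a notch filter over each group.

Claim 2 shows that the two factors $\sqrt\nu$ and $e^{\Theta(\Psi)}$ multiply, so no power of $n$ separates the prefactors of the two bounds. We take a polynomial that grows quickly outside the measurement window and cancel it inside the window by a sparse trigonometric sum. That sum is built from Andersson's power sums [11], which rest on an estimate of Katz [12]. Power sums were used earlier by Bourgain and by Queffélec to obtain lower bounds in Schäffer's problem, which resembles (3) but has no degree constraint; see [9].

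### 3.4 Order selection and limitations

The theorems give the following rules.

1. *Fixed decay rate.* Fix $\rho<1$, $p$ and $\alpha\ge1$, and let $o=\lceil\alpha n\rceil$. As $n\to\infty$, the gain grows exponentially if $\alpha<1/\beta$ and decays exponentially if $\alpha>1/\beta$.
2. *Unknown decay rate.* For $\rho=1$ we have $\nu=n+1$. The order $o=n^2p$ gives $\Psi\le2$, hence $\Gamma\le C\sqrt n$. Conversely, if $o\le n^2p$ and $\Gamma\le\gamma\sqrt n$, then $\Psi\le C_\gamma$, which forces $o\ge c_\gamma n^2p$. No order $o\le n^{A+2}p$ gives a gain below $c\sqrt n/A$.
3. *Intermediate range.* Under the hypotheses of claim 2 of Theorem 2, if also $o\ge\max\{n^2p,1/\beta\}$, then $\Gamma$ equals $\sqrt{n/(\beta o)}$ up to factors depending on $\delta$ and $A$. The error then falls like $o^{-1/2}$, although the noise is adversarial.

It is suggested in [1] that the order be chosen where the estimated bound levels off, and that this typically happens once $o\ge n$. By rule 1, there are plants whose optimal bound still falls by an exponential factor after $o=n$.

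We do not determine the constants in the exponents or the best dependence on $A$. The lower bound of Theorem 2 also leaves out orders very close to $n/\beta$, and horizons so long that $o<n/\beta<L$. Finally, $\Gamma$ is a worst case over plants of arbitrary gain, with unlimited data. A particular plant may need a smaller order, and a larger model needs more data.

## 4 Numerical example

Let $n=20$, $\rho=0.8$ and $p=1$, so that the critical order is $180$. For $o=n$ the only annihilator of $a$ is $a$ itself, and Lemma 1 gives $\Gamma=(1+\rho)^n-1$. The other rows of the table are evaluations of Theorem 1.

| Order $o$ | Noise gain | Obtained from |
|---|---|---|
| 20 | $\Gamma\approx1.27\cdot10^5$ | Lemma 1 |
| 57 | $\Gamma\ge1$ | claim 2 |
| 320 | $\Gamma<0.15$ | claim 1, $\delta=1/4$ |
| 720 | $\Gamma<5\cdot10^{-12}$ | claim 1, $\delta=1/2$ |

## 5 Conclusions

The condition $o\ge n$ makes a multi-step model exact in the absence of noise. Attenuating bounded noise for every plant with poles in the disc of radius $\rho<1$ takes an order asymptotic to $n(1+\rho)/(1-\rho)$ as $n$ grows. In the range covered by Theorem 2, smaller orders amplify the noise by $\sqrt\nu\,e^{\Theta(\Psi)}$, up to constant factors.

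## Appendix

### Proof of Lemma 1

Let $a$ have degree $N$ and $a(0)=1$. The space $V_a$ is shift invariant, and any $N$ consecutive values of $f\in V_a$ can be assigned freely and determine $f$. Division by $a$ therefore shows that (2) is a multiple of $a$ if and only if
$$f(0)=\sum_{k\in\mathcal L}\eta_kf(-k)\qquad\forall f\in V_a.\tag{5}$$
For real $a$ and $o\ge N$, the Hahn–Banach theorem gives
$$\min_P\|P-1\|_1=\max\{|f(0)|:\ f\in V_a\text{ real},\ |f(-k)|\le1\ \ \forall k\in\mathcal L\}.\tag{6}$$
Complex annihilators may be allowed in (6), since taking real parts of the coefficients preserves divisibility by $a$. Let $\Gamma'$ be the common value of the two suprema in (3).

We first show that $\Gamma\le\Gamma'$, and may assume that $\Gamma'$ is finite. Write the plant as $\sum a_iz(k-i)=\sum v_iu(k-i)$, with $a=\prod_{j=1}^n(1-\lambda_jx)$, $v(0)=0$ and $\deg v\le n$. There is a real polynomial $S$ of degree at most $L-n$ such that $P=aS$ has the form (2) and $\|P-1\|_1\le\Gamma'$. If some $\lambda_j$ vanish, this follows by replacing them with $t>0$ and letting $t\to0$ along a subsequence. Applying $S$ to the plant equation gives
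$$z(k+p)=\sum_{j\in\mathcal L}\eta_jz(k+p-j)+\sum_{j=1}^L(vS)_j\,u(k+p-j).$$
Replacing $z$ with $y$ on the right yields a model of order $o$ with error at most $\bar d\,\Gamma'$.

Conversely, let $f$ be feasible in (3), let $r\in(0,1)$, and take $u_0\ne u_1$ in $\mathbb U$. The plant with impulse response
$$\frac{2\bar d}{u_1-u_0}\,r^jf(j-L-1),\qquad j\ge1,$$
satisfies Assumption 2. Compare the constant input $u_0$ with the input that differs from it only by taking the value $u_1$ at time $-L-1$. At times $t\ge-L$ the two outputs differ by $2\bar d\,r^{t+L+1}f(t)$. For $-t\in\mathcal L$, their midpoint is an admissible measurement of both. The two experiments can thus produce the same regressor $\varphi_p(-p)$, and every predictor errs by at least $\bar d\,r^{L+1}|f(0)|$ in one of them. Let $r\to1$. □

### Proof of Theorem 1

For $b(x)=\prod_{j=1}^N(1-\mu_jx)$ with complex $\mu_j$, $0<|\mu_j|<1$, put $B_b(x)=\prod_j(x-\bar\mu_j)/(1-\mu_jx)$. Each factor satisfies
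$$\left|\frac{x-\bar\mu}{1-\mu x}\right|^2=1+\frac{(|x|^2-1)(1-|\mu|^2)}{|1-\mu x|^2}.\tag{7}$$

**Lemma 2** Let $1<R<1/\max_j|\mu_j|$ and $\delta\in(0,1)$. If $|B_b|\le R^{(1-\delta)o}$ on $|x|=R$, then $b$ has an $(o,p)$-annihilator with
$$\|P-1\|_2^2\le\frac{2N}{\delta o}\cdot\frac{R^{-\delta L}}{1-R^{-2\delta o}}.$$

**Proof** Give $V_b$ the norm $\|f\|^2=\sum_{k\ge0}|f(k)|^2$. The function $F=\sum_{k\ge0}f(k)x^k$ is a polynomial of degree less than $N$ divided by $b$. Hence $F/B_b$ is a power series in $1/x$ that converges on $|x|\ge1$. Its mean square on $|x|=R$ is at most its mean square on $|x|=1$, which is $\|f\|^2$. By Parseval's identity, for every real $t\ge0$,
$$\sum_{k\ge t}|f(k)|^2\le R^{-2t+2(1-\delta)o}\|f\|^2.\tag{8}$$

For an orthonormal basis $f_1,\dots,f_N$, let
$$w_k=\sum_i|f_i(k)|^2=\max_{\|f\|\le1}|f(k)|^2.$$
The left shift is a contraction of $V_b$, so $w_k$ is nonincreasing. Sum (8) over the basis with $t=(1-\delta/2)L$. The interval $[t,L]$ contains at least $\delta o/2$ integers, so $w_L\le2NR^{-\delta L}/(\delta o)$. Now (8) with $t=o$ gives
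$$|f(L)|^2\le w_L\|f\|^2\le\frac{w_L}{1-R^{-2\delta o}}\sum_{k=0}^{o-1}|f(k)|^2 .$$
Thus $f(L)=\sum_{k\in\mathcal L}\eta_kf(L-k)$ on $V_b$, with $\|\eta\|_2$ as claimed. By shift invariance this is (5). □

*Proof of claim 1).* Put $t=\sqrt\delta$ and $R=(1+\beta t)/(1-\beta t)$. Then $R<1/\rho$ and $\log R\ge2\beta t$. For admissible $a$, (7) bounds each factor of $B_a$ on $|x|=R$ by
$$\frac{R-\rho}{1-\rho R}=\frac{1+t}{1-t}\le e^{2t/(1-\delta)}.$$
Hence $\log|B_a|\le2nt/(1-\delta)\le(1-\delta)\,o\log R$. The claim follows from Lemma 2, from $\|P-1\|_1\le\sqrt o\,\|P-1\|_2$, and from $\beta o\ge n$.

**Lemma 3** Let $\varepsilon\in(0,1]$ and let $D\ge(1+\varepsilon)\beta L+4/\sqrt\varepsilon$ be an integer. There is a real polynomial $Q$ of degree less than $D$ with $Q(0)=1$ and $|Q(k)|\le\rho^k$ for $k=1,\dots,L$.

**Proof** If $\rho=1$, take $Q=1$. If $D>L$, let $Q$ vanish on $1,\dots,L$. In the remaining case, suppose that no such $Q$ exists. For $a=(1-\rho x)^D$, the elements of $V_a$ are $f(-k)=\rho^{-k}Q(k)$ with $\deg Q<D$. By (6), $a$ then has an $(L,1)$-annihilator with $\|P-1\|_1<1$.

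It follows that $\operatorname{Re}P>0$ on the closed unit disc. Thus $P=\prod_j(1-\gamma_jx)$ with at most $L$ factors, where all $|\gamma_j|<1$ and at least $D$ of the $\gamma_j$ equal $\rho$. Therefore
$$\frac{d}{d\omega}\arg P(e^{i\omega})=\frac12\sum_j\left(1-\frac{1-|\gamma_j|^2}{|1-\gamma_je^{i\omega}|^2}\right)\le\frac L2-\frac D2\,\frac{1-\rho^2}{|1-\rho e^{i\omega}|^2}.$$
Integrate over $|\omega|\le\omega_0=2\arctan(\beta\sqrt\varepsilon)$. Since $|\arg P|<\pi/2$, we get
$$-\pi<L\omega_0-2D\arctan\sqrt\varepsilon\le2\sqrt\varepsilon\Big(\beta L-\frac D{1+\varepsilon}\Big).$$
This gives $D<(1+\varepsilon)\beta L+\pi/\sqrt\varepsilon$, a contradiction. □

*Proof of claim 2).* Apply Lemma 3 with $\varepsilon=n^{-2/3}$ and $D=n$, and use $f(-k)=\rho^{-k}Q(k)$ in (3). □

### Proof of Theorem 2, claim 1

*Step 1: two elementary bounds.* If $f\in\mathcal E(n,\rho)$ and $h\ge1$ is an integer, then $k\mapsto f(hk)$ belongs to $\mathcal E(n,\rho^h)$. Keeping only the lags divisible by $h$ gives, whenever $\lfloor o/h\rfloor\ge n$,
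$$\Gamma_\rho(n,o,p)\le\Gamma_{\rho^h}\big(n,\lfloor o/h\rfloor,\lceil p/h\rceil\big).\tag{9}$$
Next, multiply $a$ by the Taylor polynomial of $1/a$ of degree $p-1$. The result is an $(n,p)$-annihilator of $\ell_1$ norm at most $2^n\binom{n+p-1}{n}$. Since $\Gamma$ is nonincreasing in $o$, (9) with $h=\lfloor o/n\rfloor$ yields Turán's bound in the form
$$\Gamma\le\big(2e(1+2p/o)\big)^n.\tag{10}$$

*Step 2: a one-step annihilator.* Let $o\ge48n$. We show that every admissible $a$ has an $(o,1)$-annihilator with
$$\|P\|_2\le M,\qquad\|P\|_1\le M\sqrt\nu,\qquad M=Ce^{Cn^2/o}.\tag{11}$$
Put
$$\Delta=\max\Big\{\frac{24n}o,\frac1n\Big\},\qquad K=\max\Big\{1,\Big\lfloor\min\Big(\frac{\beta o}{144},\frac1{2\Delta}\Big)\Big\rfloor\Big\},\qquad W=K\Delta .$$
Then $\Delta\le W\le1/2$ and $K\le n$.

Divide the unit circle into equal arcs with length in $[\Delta,2\Delta]$. Assign each pole with $|\lambda_j|>1-\Delta$ to the arc containing $\lambda_j/|\lambda_j|$. Within each arc, form as many groups of exactly $K$ poles as possible. Call the remaining assigned poles *leftover*; there are at most $K-1$ of them per arc. There are $m\le n/K$ groups. Choose a point $\zeta_i$ in the arc of group $i$, and define
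$$h_t(w)=\frac{1-w}{1-(1-t)w},\qquad H_1(x)=\prod_{\lambda_j\text{ grouped}}h_\Delta(\lambda_jx),\qquad H_2(x)=\prod_{i=1}^mh_W(\zeta_ix)^2 .$$
Write $H=H_1H_2=\tilde a/b$, where $\tilde a=a\prod_i(1-\zeta_ix)^2$. Both $\tilde a$ and $b$ have degree $N=n+2m\le3n$. The reciprocal roots $\mu_j$ of $b$ are the leftover poles together with nonzero numbers of modulus at most $1-\Delta$.

*(a) Lemma 2 applies to $b$.* We claim that
$$\sum_j\frac{1-|\mu_j|^2}{|1-\mu_jx|^2}\le\frac o2\qquad\text{for }|x|=1.\tag{12}$$
The terms with $|\mu_j|\le1-\Delta$ contribute at most $6n/\Delta\le o/4$. If there are leftover poles, then $K\ge2$ and $\beta\le1-\rho<\Delta$. A leftover pole in the arc of $\bar x$, or in one of its two neighbours, contributes at most $1/\beta$. One at angular distance at least $l\Delta$ from $\bar x$ has $|1-\lambda x|^2\ge2l^2\Delta^2/\pi^2$, so it contributes at most $\pi^2/(l^2\Delta)$. The leftover poles therefore contribute at most
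$$K\Big(\frac3\beta+\frac{2\pi^2}{\Delta}\sum_{l\ge1}l^{-2}\Big)\le\frac{36K}\beta\le\frac o4,$$
which proves (12).

Let $\beta_0=\beta$ if there are leftover poles, and $\beta_0=\Delta$ otherwise. In both cases $1-|\mu_j|\ge\beta_0$ and $\beta_0o\ge K$. With $R=1+\beta_0/10$ we have $|1-\mu_jRx|\ge0.9\,|1-\mu_jx|$ for $|x|=1$. By (7) and (12), on the circle of radius $R$,
$$\log|B_b|\le\frac{R^2-1}{2\cdot0.81}\cdot\frac o2\le\frac34\,o\log R .$$
Lemma 2 with $\delta=1/4$ gives an $(o,1)$-annihilator $P_b$ of $b$ with
$$\|P_b-1\|_2\le C\sqrt{n/o}\;e^{-cK}.\tag{13}$$

*(b) Bounds on $H$.* For $|w|\le1$ and $0<t\le1/2$ we have $|h_t(w)|\le2/(2-t)\le e^t$ and $h_t'(w)=-t/(1-(1-t)w)^2$. Take $|x|=1$ with $\zeta_ix\ne1$ for all $i$, and put
$$U=\sum_i\frac{W^2}{|1-\zeta_ix|^2}.$$
For $|w|=1$ we have $|1-(1-W)w|^2=W^2+(1-W)|1-w|^2$. Together with $mW\le n\Delta$, this gives
$$|H_2|\le\frac{e^{2n\Delta}}{1+U},\qquad |H_2'|\le2\sqrt2\,\frac UW\,|H_2| .$$
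If $\lambda$ is in group $i$ and $\lambda'=(1-\Delta)\lambda$, then $|\lambda'-\zeta_i|\le4\Delta$ and $|1-\lambda'x|\ge\Delta$. Thus $|1-\zeta_ix|\le5|1-\lambda'x|$, and
$$|H_1|\le e^{n\Delta},\qquad|H_1'|\le e^{n\Delta}\sum_i\frac{25K\Delta}{|1-\zeta_ix|^2}=25\,e^{n\Delta}\frac UW .$$
Consequently $|H|\le e^{3n\Delta}$ and $|H'|\le28e^{3n\Delta}/W$ on the whole unit circle. As in Carlson's inequality, split the coefficients of $H$ at the index $1/W$ and apply Cauchy–Schwarz:
$$\|H\|_1\le C\big(W^{-1/2}\|H\|_2+W^{1/2}\|H'\|_2\big)\le Ce^{3n\Delta}\sqrt{n/K}.$$
The last inequality uses $W\ge K/n$.

*(c) The annihilator.* The product $P=HP_b=\tilde a\,(P_b/b)$ is a polynomial multiple of $a$, of degree at most $o$, with $P(0)=1$. Write $P=H+H(P_b-1)$. Only the first $o+1$ coefficients matter, so (13) gives $\|P\|_2\le Ce^{3n\Delta}$ and
$$\|P\|_1\le\|H\|_1+\sqrt{o+1}\;e^{3n\Delta}\|P_b-1\|_2\le Ce^{3n\Delta}\sqrt{n/K}.$$
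Since $n/K\le C(\nu+n\Delta)$ and $n\Delta\le1+24n^2/o$, (11) follows.

*Step 3: from one step to $p$ steps.* Suppose that $P=(1-x/\xi)P_1$ with $|\xi|\le1/2$. Then $\|P\|\ge(|\xi|^{-1}-1)\|P_1\|\ge\|P_1\|$ in both norms. Moreover $P_1(0)=1$, and $a$ divides $P_1$. We may therefore assume that the polynomial in (11) has no zeros in $|x|\le1/2$.

On that disc $|P|\le2M$. Harnack's inequality for $\log(2M/|P|)$ gives $|1/P|\le4M^2$ on $|x|=1/4$. By Cauchy's estimates, the Taylor polynomial of $1/P$ of degree $p-1$ has $\ell_1$ norm at most $2M^24^p$. Its product with $P$ is an $(o,p)$-annihilator, so
$$\Gamma\le C\,4^p\sqrt\nu\,e^{Cn^2/o}\qquad\text{for }o\ge48n.\tag{14}$$

*Step 4: conclusion.* If $o\le10^4\max\{n,p\}$, then $\Psi\ge cn$ and (10) proves the claim. Otherwise put $\sigma=n\sqrt{p/o}$, so that $\sigma\le\Psi/\log2$. Apply (9) with $h=\lceil\sqrt{po}/n\rceil\le o/(48n)$, and mark the new parameters with a prime. Then
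$$o'\ge\max\{48n,\ o/(2h)\},\qquad p'\le1+\sigma,\qquad n^2/o'\le2n^2/o+2\sigma .$$
Also $\beta'=\tanh(h\operatorname{artanh}\beta)\ge\frac12\min\{h\beta,1\}$. Hence $\beta'o'\ge\min\{\beta o/4,\,n\}$ and $\nu'\le4\nu$. Now (14), applied to the primed parameters, proves the claim. □

### Proof of Theorem 2, claim 2

We use the following result [11, Lemma 1]. For every prime power $q$ and integer $h\ge2$, there are complex numbers $\xi_1,\dots,\xi_q$ of modulus one such that
$$\Big|\sum_{i=1}^q\xi_i^k\Big|\le(h-1)\sqrt q,\qquad k=1,\dots,q^h-2.\tag{15}$$
For a real, compactly supported $F\in C^2(\mathbb R)$, put $\|F\|_*=\int(|F|+|F'|+|F''|)$. Note that $\sup|F|\le\|F\|_*$.

**Lemma 4** Let $m\ge16$, $A\ge1$ and $1\le T\le m^A$. There is a real function $\phi(t)=\sum_\omega c_\omega e^{i\omega t}$, with a symmetric set of at most $m$ real frequencies, such that
$$|F-\phi|\le C\|F\|_*\ \text{ on }\mathbb R,\qquad|F-\phi|\le\frac{CA}{\sqrt m}\|F\|_*\ \text{ on }[-T,T].$$

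**Proof** After multiplying by a smooth cutoff, we may assume that $F$ is supported in $[-2T,2T]$. Fix a real Schwartz function $\kappa_0$ whose Fourier transform is supported in $(-\pi,\pi)$ and equals one near zero. There is a real Schwartz function $\kappa_1$, also with Fourier support in $(-\pi,\pi)$, such that $\kappa_1''(t)=\kappa_0(t)-\frac12\kappa_0(t/2)$. Telescoping gives
$$F=F*\kappa_0+\sum_{j\ge1}2^{-j}F''*\kappa_1(2^j\,\cdot).\tag{16}$$
Choose $J\ge1$ with $4^{J+1}\le m<4^{J+2}$. Discarding the terms with $j>J$ changes (16) by at most $C2^{-J}\|F\|_*$.

For $0\le j\le J$, let $\kappa$ be the kernel, $\kappa_0$ or $\kappa_1$, of the $j$-th term. Use (15) with $q=2^{2J-j}$ and $h=\lceil10A\rceil$, and put
$$\tilde\kappa(t)=\sum_{k\in\mathbb Z}\Big(\frac1q\operatorname{Re}\sum_{i=1}^q\xi_i^k\Big)\kappa(t-k).$$
Poisson summation gives $\sum_ke^{i\omega k}\kappa(t-k)=\hat\kappa(\omega)e^{i\omega t}$ for $|\omega|\le\pi$. So $\tilde\kappa$ is a real trigonometric sum with at most $2q$ frequencies, and $|\tilde\kappa|\le C$.

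Let $X=3\cdot2^JT$. Then $2X+2\le2^{J+3+2(J+2)A}\le q^h$. The term $k=0$ of $\tilde\kappa$ is $\kappa$. Apply (15) to the terms with $0<|k|\le2X$, and the decay of $\kappa$ to the others. This gives
$$|\tilde\kappa(t)-\kappa(t)|\le C\big(h/\sqrt q+1/X\big)\le CA\,2^{j/2-J}\qquad\text{for }|t|\le X .$$

Define $\phi$ by replacing $\kappa$ with $\tilde\kappa$ in each retained term of (16). It has at most $\sum_j2^{2J-j+1}\le m$ frequencies, and $|\phi|\le C\|F\|_*$. For $|t|\le T$, the kernels are evaluated only in $[-X,X]$. The replacements then change the sum by at most $CA\,2^{-J}\sum_j2^{-j/2}\|F\|_*$. Finally, $2^{-J}\le4/\sqrt m$. □

*Step 1: reductions.* Since $L\ge n$, we have $\beta\le1-\delta$. Hence $\log(1/\rho)\le2\beta/\delta$ and $\rho^L\ge e^{-2n/\delta}$. The sequence $f(-k)=\rho^{L-k}(1+2(p-k)/o)$ is feasible in (3), so
$$\Gamma\ge e^{-2n/\delta}(1+2p/o)\ge c\,e^{-2n/\delta}e^{\Psi/n}.$$
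This proves the claim when $n$ is bounded in terms of $\delta$. Put
$$D=\big\lceil(1+\delta/2)\beta L+6/\sqrt\delta\,\big\rceil,\qquad\ell=\lfloor\delta n/4\rfloor .$$
We may now take $n$ so large that $\ell\ge\delta n/8$ and $D+\ell\le n$. Let $Q$ be given by Lemma 3 with $\varepsilon=\delta/2$. The sequence $f(-k)=\rho^{-k}Q(k)$ shows that $\Gamma\ge1$.

Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. If $p>o$, the sequence $f(-k)=\rho^{-k}Q(k)\,\mathsf T_\ell(1+2(p-k)/o)$ gives
$$\Gamma\ge\tfrac12\big(1+\sqrt{p/o}\big)^{2\ell}\ge\tfrac12e^{c_\delta\Psi}.$$
Here $\Psi\ge n\log2$, so the factor $\sqrt\nu\le\sqrt{n+1}$ can be absorbed. From now on $p\le o$. Then $L\le2o$ and $D\le C_\delta(1+\beta o)$, whence
$$\nu\le C_\delta\,n/D.\tag{17}$$

We shall use the polynomial
$$E_{r,S}(t)=\frac{S\,(1-\mathsf T_r(1-2t/S))}{2r^2t},$$
which has degree $r-1$. At $t=S\sin^2\vartheta$ it equals $\sin^2(r\vartheta)/(r\sin\vartheta)^2$. Thus
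$$E_{r,S}(0)=1,\qquad0\le E_{r,S}(t)\le\min\{1,\ S/(r^2t)\}\quad\text{for }0<t\le S.\tag{18}$$

*Step 2: cancellation inside the window.* A *test triple* $(\tau,g,F)$ consists of a number $\tau\ge1$, a real polynomial $g$ of degree at most $\ell$, and a real compactly supported $F\in C^2(\mathbb R)$, such that
$$L/\tau\le2n^2\nu^A,\qquad F(k/\tau)=g(k/\tau)\ \ \forall k\in\mathcal L,\qquad|F(0)-g(0)|=1 .$$
We prove that every test triple satisfies
$$\Gamma\ge\frac{c_\delta\sqrt\nu}{A\,\|F\|_*}.\tag{19}$$

Let $m=\lfloor n/(8D)\rfloor$. We choose a polynomial $E$ with $E(0)=1$ and a trigonometric sum $\phi$ such that
$$|E(k)\,(F-\phi)(k/\tau)|\le\varepsilon\doteq C_\delta A\|F\|_*/\sqrt\nu,\qquad k=0,\dots,L.\tag{20}$$

- If $m<16$, then $\nu\le C_\delta$ by (17), and $E=1$, $\phi=0$ will do.
- If $m\ge16$, then $n/D\le16m$ and $\nu\le C_\delta m$. Hence $T=\max\{1,\,mL/(\tau D^2)\}$ is at most $m^{C_\delta A}$. Take $\phi$ from Lemma 4 and $E=E_{D,L}$. For $k\le\tau T$, (20) follows from the second bound of the lemma. For $k>\tau T$ it follows from the first, because $E(k)\le1/m$ by (18).

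Define
$$f(-k)=\rho^{-k}Q(k)E(k)\,(g-\phi)(k/\tau).$$
This sequence satisfies a real recurrence whose roots have modulus $\rho$. The order of the recurrence is at most $D+\ell\le n$ in the first case, and at most $2D(m+1)+\ell\le n$ in the second. So $f\in\mathcal E(n,\rho)$. By (20), $|f(-k)|\le\varepsilon$ for $k\in\mathcal L$, and $|f(0)|\ge1-\varepsilon$. Thus $\Gamma+1\ge1/\varepsilon$, and (19) follows because $\Gamma\ge1$.

*Step 3: three test triples.* Fix a smooth real function $\psi$ supported in $[-1/2,1/2]$ with $\psi(0)=1$.

(a) The triple $(p,0,\psi)$ gives $\Gamma\ge c_\delta\sqrt\nu/A$.

(b) Suppose that $s=\lfloor\ell^2/(100L)\rfloor\ge1$, so that $s\le L\le n^2$. We place zeros at the first $s$ integers, a device also used in [13]. With $r=\lceil3\sqrt{L/s}\,\rceil$, let
$$g(t)=E_{r,L}(t)^{s+2}\prod_{i=1}^s(1-t/i),\qquad F(t)=\sum_{k=1}^Lg(k)\psi(t-k).$$
Then $\deg g\le10\sqrt{sL}\le\ell$, $g(0)=1$ and $F(0)=0$. For integers $s<k\le L$, (18) gives
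$$|g(k)|\le\binom{k-1}{s}\Big(\frac s{9k}\Big)^{s+2}\le\Big(\frac e9\Big)^s\Big(\frac s{9k}\Big)^2 .$$
Hence $(1,g,F)$ is a test triple with $\|F\|_*\le Cs(e/9)^s\le Ce^{-s}$. Since $s\ge c_\delta n^2/o-1$, (19) yields
$$\Gamma\ge\frac{c_\delta}A\sqrt\nu\,e^{c_\delta n^2/o}.\tag{21}$$
If instead $s=0$, then $n^2/o\le C_\delta$ and (21) follows from (a).

(c) Let $S=4L/p$, and suppose that $s=\lfloor\ell/(4\sqrt S)\rfloor\ge2$. With $r=\lceil4\sqrt S\,\rceil$, let $g=E_{r,S}^{\,s}$. Then $\deg g\le\ell$ and $g(0)=1$. On $[1/2,S/2]$,
$$E_{r,S}(t)=\frac S{r^2t}\sin^2\big(r\arcsin\sqrt{t/S}\big)\le\frac1{16t}\le\frac18 .$$
On the same interval, the first two derivatives of $r\arcsin\sqrt{t/S}$ are bounded by an absolute constant. Hence $|E_{r,S}'|$ and $|E_{r,S}''|$ are at most $C/t$, and
$$|g|+|g'|+|g''|\le Cs^28^{-s}t^{-2}.$$
Let $F=\chi g$, where the smooth cutoff $\chi$ equals one on $[1,L/p]$, is supported in $[1/2,L/p+1/2]$, and is bounded together with its first two derivatives by an absolute constant. Then $(p,g,F)$ is a test triple with $\|F\|_*\le Ce^{-s}$. Since $s\ge c_\delta n\sqrt{p/o}-1$, (19) yields
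$$\Gamma\ge\frac{c_\delta}A\sqrt\nu\,e^{c_\delta n\sqrt{p/o}}.\tag{22}$$
If instead $s<2$, then $n\sqrt{p/o}\le C_\delta$ and (22) follows from (a).

Since $\Psi\le2\max\{n^2/o,\ n\sqrt{p/o}\}$, the bounds (21) and (22) prove the claim. □
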